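# STATISTICAL LIMITS OF LOG-CONCAVE COUPLING FOR NEURAL NET POSTERIORS WITH ARBITRARY PRIORS

Claude

*Autonomous unpublished manuscript*

**Classification AMS 2020:** 62F15, 62G08, 62M45, 65C05, 68Q32

**Keywords:** Neural Networks, Posterior Sampling, Log Concavity, Risk Lower Bounds, Resolvability, Displacement Convexity

**Abstract:** Barron and McDonald sample a neural net posterior by adding Gaussian noise to the neuron inputs, so that both the noisy vector $\xi$ and the weights given $\xi$ are log-concave. We show that no prior reconciles this property with distribution-free, uniform consistency. Consider tanh or squared ReLU nets with fixed outer weights $\pm V/K$, in any dimension $d\ge5$. There are an input distribution on at most eight points and a target under which such a coupling exists with probability at most $C(\sqrt{\mathcal R_n}+1/\sqrt n)$. Here $\mathcal R_n$ is the worst-case risk of the posterior mean, and $C$ does not depend on the prior, width or gain. For priors with i.i.d. neurons, including discrete priors, and noise no larger than theirs, vanishing risk puts $\xi$ at asymptotic total variation distance at least $1/4$ from every log-concave law, for some target.

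A second bound covers any bounded model and any response-independent coupling with a fixed number of stages, provided it is log-concave for all bounded responses on the Boolean cube. For fixed small $\epsilon$ and large $d$, the least total gain $\beta n$ giving resolvability $\epsilon$ over the tanh class is then $d^{\Theta(\log 1/\epsilon)}$. No complexity assumption is used.

The extended abstract [1] gives a log-concave coupling when $Kd$ exceeds a multiple of $(\beta n)^2$. It also gives risk bounds with powers $1/3$ and $1/4$ of $(\log d)/n$ for a discrete prior, and asks whether the power $1/2$ is computationally feasible. The full paper [2] proves the sampling result and reports that the authors could not combine it with risk control. We show that their coupling cannot deliver any positive power.

**Function Model:** Let $S_1^d$ be the unit $\ell_1$ ball. For $w\in(S_1^d)^K$ put $f_w(x)=\sum_{k=1}^Kc_k\psi(x\cdot w_k)$, where $x\in[-1,1]^d$ has last coordinate $-1$. Either $\psi=\tanh$ and all $c_k=V/K$, or $\psi(z)=\frac12z_+^2$ and $c_k=\pm V/K$ with any fixed signs. Let $V_+$ be the sum of the positive $c_k$. By negating the responses and outer weights if necessary, assume $V_+\ge V/2$.

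Targets lie in the closed convex hull $\mathcal F$ of the $f_w$. Write $\Psi=\{\pm\psi(x\cdot u):u\in S_1^d\}$. Then $\mathcal F$ is contained in the closed convex hull of $V\Psi$, with equality for tanh.

**Data Model:** We observe $y_i=f(x_i)+\varepsilon_i$ for $1\le i\le n$. The pairs $(x_i,\varepsilon_i)$ are i.i.d. with input law $P_X$, and the noise has conditional mean zero and variance at most $\sigma^2$. The noise law is otherwise arbitrary and is the same for all targets. We write $\|\cdot\|$ for the $L_2(P_X)$ norm and $\|\cdot\|_n$ for its empirical version.

**Posterior and Risk:** The prior $P_0$ is any distribution on $(S_1^d)^K$ chosen before the data are seen. It may depend on $n$ and $P_X$, and the neurons may be dependent. For gain $\beta>0$ and target $f$, the posterior $P^f$ is proportional to $\exp\{-\frac\beta2\sum_i(y_i-f_w(x_i))^2\}P_0(dw)$. Set
$$\hat f^{\,f}=E_{P^f}f_w,\qquad \mathcal R_n=\sup_{f\in\mathcal F}E\|\hat f^{\,f}-f\|^2,\qquad b=\beta n .$$

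**Log-Concave Coupling:** A law is called log-concave if it has a log-concave density on an affine subspace. Write $Xw=(x_i\cdot w_k)_{i,k}\in R^{nK}$. For $\rho>0$ and a nonempty open convex set $B\subset R^{nK}$, consider the channel
$$p(\xi|w)\propto 1_B(\xi)\exp\{-\tfrac\rho2|\xi-Xw|^2\}.$$
A law $P$ of $w$ is *exactly coupled* if, for some $\rho$ and $B$, the law of $\xi$ and all the laws of $w$ given $\xi\in B$ are log-concave. This includes the construction in [2].

We call $P$ *coupled* if some $\tilde P$ with $\frac12\le d\tilde P/dP\le2$ is exactly coupled. This also covers an untruncated $\xi$ whose density is log-concave only on a convex set $B$ with $P(B|w)\ge\frac12$ for all $w$, as one sees by conditioning on $\xi\in B$. Both $\rho$ and $B$ may depend on the data.

**Entropy and Interpolation:** Let $D$ denote relative entropy. We use the Gibbs inequality $E_\nu h\le D(\nu\|\mu)+\log E_\mu e^h$ and McCann's interpolation [3], in the following form.

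Let $\mu$ be log-concave and let $\nu$ have a bounded density with respect to $\mu$. Let $(U_0,U_1)$ be their optimal coupling for squared Euclidean cost, and let $\nu_s$ be the law of $U_s=(1-s)U_0+sU_1$. For every log-concave $\omega$ equivalent to $\mu$,
$$D(\nu_s\|\omega)\le(1-s)D(\mu\|\omega)+sD(\nu\|\omega),\qquad \frac{d\nu_s}{d\mu}\le\Big\|\frac{d\nu}{d\mu}\Big\|_\infty^s. \tag{1}$$
Indeed, McCann's change of variables formula and the concavity of $\log\det$ give $r_s(U_s)\le r_0(U_0)^{1-s}r_1(U_1)^s$ for the densities $r_s$ of $\nu_s$ on the affine hull of $\mu$. Dividing by a log-concave density preserves this inequality, and (1) follows.

**A Rare Input:** We construct two targets that agree on a set $\mathcal X$ of common inputs and differ at one rare input $x^*$. Only the leading coordinates are listed. The others are zero, apart from the final $-1$.

For the squared ReLU, take $\mathcal X=\{(\pm1,\pm1),(0,0)\}$ and $x^*=(1,0)$, with
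$$f_0(x)=\tfrac{V_+}2[\psi(x_2)+\psi(-x_2)],\qquad f_1(x)=\tfrac{V_+}2[\psi(x_1)+\psi(-x_1)].$$
Put $Z_k=\{-1,0,1\}$ if $c_k>0$, and $Z_k=[-1,0]$ if $c_k<0$.

For tanh, let $o=(1,1,1,1)$, $v=(1,0,1,0)$ and $v'=(1,0,0,1)$, and define $t$ by $\tanh t=\frac12\tanh1$. Take
$$\mathcal X=\{0,\ o,\ v,\ o-v,\ v',\ o-v',\ (1,0,t,t)\},\qquad x^*=(0,0,1,1),$$
$$f_0(x)=\tfrac V2[\psi(x_1)+\psi(x_2)],\qquad f_1(x)=\tfrac V2[\psi(x_3)+\psi(x_4)],$$
and put $Z_k=\{0,1\}$.

In both cases $f_0,f_1\in\mathcal F$ agree on $\mathcal X$, while $f_0(x^*)=0$ and $f_1(x^*)\ge V/8$. Also $x^*$ is an affine combination of the points of $\mathcal X$, which for tanh uses $t\neq\frac12$.

Let $P_X$ give mass $\delta$ to $x^*$ and spread the rest evenly over $\mathcal X$. The constant $\delta\le\frac18$ is chosen below and depends only on $V$. Define
$$z_k=x^*\cdot w_k,\qquad \Delta(w)=\frac1K\sum_k\operatorname{dist}(z_k,Z_k)\in[0,1].$$

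**Lemma:** *The Common Inputs Pin the Neurons.* For each $\eta>0$ there is $r>0$, depending only on $\eta$ and $V$, with the following property. If a law $P$ of $w$ has $|E_Pf_w-f_0|\le r$ on $\mathcal X$, then $E_P\Delta\le\eta$.

**Proof of Lemma:** Write a neuron's input as $x\cdot u-u_0$, where $x$ and $u$ now denote the listed coordinates and $\|u\|_1+|u_0|\le1$.

*Squared ReLU.* Let $\mathcal Lf$ be the average of $f$ over the four corners, minus $\frac34f(0)$. Let $H(u,u_0)$ be its value on a single neuron. By Jensen's inequality, $H$ is at least a quarter of the corner average. So $H\ge0$, and $H=0$ makes the neuron's input nonpositive at all corners, hence at $x^*$.

The corner average is convex in $u$, so for fixed $u_0$ it is largest at a vertex $u=\pm(1-|u_0|)e_j$. For $u_0\ge0$ this gives $H\le\frac14(1-2u_0)_+^2$. For $u_0=-s\le0$ it gives
$$H\le\tfrac14[1+(2s-1)_+^2]-\tfrac38s^2\le\tfrac14-\tfrac18s^2 .$$
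At $u_0=0$ we have $H=|u|^2/4$. Thus $H\le\frac14$, with equality only if $u_0=0$ and $u\in\{\pm e_1,\pm e_2\}$. Now
$$\mathcal L(f_0-f_w)=\frac VK\Big[\sum_{c_k>0}\big(\tfrac14-H(w_k)\big)+\sum_{c_k<0}H(w_k)\Big].$$
Each summand is continuous and nonnegative, and vanishes only if $z_k\in Z_k$. By compactness, $\operatorname{dist}(z_k,Z_k)$ is at most $\eta/2$ plus a constant $C_\eta$ times that summand. Averaging over $k$ and $P$ proves the claim.

*Tanh.* Consider the law of a neuron picked uniformly from $w\sim P$. By weak compactness, it suffices to show that a mixture of neurons equal to $f_0/V$ on $\mathcal X$ has input $0$ or $1$ at $x^*$ almost surely.

The value at $o$ forces $u\ge0$, $u_0\le0$ and $\sum_ju_j-u_0=1$. The value at $0$ then forces $u_0=0$. With $s=u_1+u_3$, the values at $v$ and $o-v$ give $E[\psi(s)+\psi(1-s)]=\psi(1)$. Strict concavity on $[0,1]$ yields $u_1+u_3\in\{0,1\}$. Likewise $u_1+u_4\in\{0,1\}$. Hence $u$ is one of $e_1,\dots,e_4$. ∎

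**Rigidity of Coupled Laws:** To change the prediction at $x^*$, many $z_k$ must cross from $0$ to $1$. Log-concavity lets them cross at no extra cost in relative entropy. It also limits their speed, so they cannot cross one at a time. The next lemma makes this precise, uniformly in $K$ and $\rho$.

**Lemma:** *Rigidity.* Suppose that $x^*=\sum_it_ix_i$ with $\sum_it_i^2\le\kappa/n$. Let $P$ be exactly coupled and let $Q$ have a bounded density with respect to $P$. If
$$D(Q\|P)+\log E_Pe^{\lambda\Delta}\le\lambda\eta$$
for some $\lambda>0$, then
$$|E_Qf_w(x^*)-E_Pf_w(x^*)|\le V\big(600\eta+170\sqrt{\kappa\eta}\big).$$

**Proof of Lemma:** Let $G$ equal $0$ to the left of $I=[0.4,0.6]$, equal $1$ to the right, and be linear on $I$. Put $\bar G=\frac1K\sum_kG(z_k)$. On $Z_k$ we have $c_k\psi=\frac VK\psi(1)G$, so
$$|f_w(x^*)-V\psi(1)\bar G|\le6V\Delta. \tag{2}$$
The Gibbs inequality gives $E_P\Delta,\ E_Q\Delta\le\eta$. It remains to compare the means of $\bar G$.

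Pass $P$ and $Q$ through the same channel. Let $p,q$ be the laws of $\xi$ and let $P_\xi,Q_\xi$ be the reverse conditionals. Set $\Lambda(\xi)=\log E_{P_\xi}e^{\lambda\Delta}$. By the chain rule and the Gibbs inequality,
$$D(Q\|P)=D(q\|p)+E_qD(Q_\xi\|P_\xi),\qquad E_\nu\Lambda\le D(\nu\|p)+\log E_Pe^{\lambda\Delta} \tag{3}$$
for every law $\nu$ of $\xi$.

*Moving $w$ at fixed $\xi$.* Interpolate from $P_\xi$ to $Q_\xi$. Each $z_k$ moves at speed at most $2$, and $\operatorname{dist}(z,Z_k)\ge0.4$ on $I$. Hence $|d\bar G/ds|\le25\Delta$ along the path. By (1) and the Gibbs inequality, the mean of $\Delta$ at each time is at most $[D(Q_\xi\|P_\xi)+\Lambda(\xi)]/\lambda$. Averaging over $q$ and using (3),
$$|E_Q\bar G-E_qE_{P_\xi}\bar G|\le25\eta. \tag{4}$$

*Passing to conditional means.* Let $m_k(\xi)=E_{P_\xi}z_k$ and $\alpha_k(\xi)=P_\xi(\frac14\le z_k\le\frac34)$. We claim that
$$1\{m_k\in I\}\le70\alpha_k,\qquad |E_{P_\xi}G(z_k)-G(m_k)|\le70\alpha_k. \tag{5}$$
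This is immediate if $\alpha_k\ge1/70$ or if $z_k$ is constant. Otherwise $z_k$ has a log-concave, hence unimodal, density on $[-1,1]$.

If the density is nondecreasing on $[-1,\frac12]$, then $P_\xi(z_k<\frac14)\le5\alpha_k$. So $z_k>\frac34$ with probability at least $1-6\alpha_k$, and $m_k>0.6$. If not, the density is nonincreasing on $[\frac12,1]$, and $P_\xi(z_k>\frac34)\le\alpha_k$. So $z_k<\frac14$ with probability at least $1-2\alpha_k$, and $m_k<0.4$. Both cases give (5).

We also have $\frac1K\sum_k\alpha_k\le4E_{P_\xi}\Delta\le4\Lambda/\lambda$. Thus, by (3),
$$E_\nu\tfrac1K\textstyle\sum_k\alpha_k\le4\eta\quad\text{whenever }D(\nu\|p)\le D(Q\|P). \tag{6}$$
Under either $p$ or $q$, replacing $E_{P_\xi}\bar G$ by $\Phi(\xi)=\frac1K\sum_kG(m_k(\xi))$ therefore changes the mean by at most $280\eta$.

*Moving $\xi$.* On $B$ we have the identity used in [1],
$$-\nabla^2\log p(\xi)=\rho\,\mathrm{Id}-\rho^2\operatorname{Cov}[Xw|\xi].$$
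The Jacobian of $E[Xw|\xi]$ is $\rho\operatorname{Cov}[Xw|\xi]$, and log-concavity of $p$ makes its norm at most $1$. By the hypothesis on $x^*$, along any segment in $B$,
$$\textstyle\sum_k\dot m_k^2\le\kappa|\dot\xi|^2/n. \tag{7}$$

Next, the squared Wasserstein distance between $p$ and $q$ is at most $4nK$. To see this, let $W$ be the distance between $\mu=p(\cdot|w)$ and $\mu'=p(\cdot|w')$. Both laws are $\rho$-strongly log-concave, so Talagrand's inequality (see [4]) bounds $\rho W^2/2$ by either relative entropy. Hence
$$\rho W^2\le D(\mu\|\mu')+D(\mu'\|\mu)=\rho\,(Xw-Xw')\cdot(E_\mu\xi-E_{\mu'}\xi)\le\rho\,|Xw-Xw'|\,W .$$
So $W^2\le4nK$, and this bound passes to mixtures.

Now interpolate from $p$ to $q$. The path stays in $B$, and by (1) every intermediate law satisfies (6). The Cauchy–Schwarz inequality with (5), (6) and (7) gives
$$|E_q\Phi-E_p\Phi|\le5\int_0^1E\,\frac1K\sum_k1\{m_k\in I\}\,|\dot m_k|\,ds\le5\sqrt{280\eta}\,\sqrt{4\kappa}.$$
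Adding the errors from (2), (4) and the two replacements gives at most $V(597\eta+168\sqrt{\kappa\eta})$. ∎

**Theorem:** *Accurate Posteriors Are Rarely Coupled.* Let $d\ge5$ and let $P_X$ be as above. There is a constant $C$, depending only on $V$ and $\sigma$, such that for all $n$, $K$, signs, gains and priors,
$$\Pr\{P^{f_0}\text{ is coupled}\}\le C\big(\sqrt{\mathcal R_n}+1/\sqrt n\big).$$
The left side is understood as an outer probability.

**Proof of Theorem:** Use the same inputs and noise for all targets. Let $e(x)$ be the average noise observed at the support point $x$, taken to be zero if there is none. Then $E\|e\|_n^2\le8\sigma^2/n$, and
$$P^f(dw)=\exp\{bR(f)-\tfrac b2\|f+e-f_w\|_n^2\}\,P_0(dw),$$
where $R(f)\ge0$ is defined by normalization.

*Constants.* Suppose every empirical frequency is within a factor $2$ of its probability. Each point of $\mathcal X$ then has frequency at least $1/16$, so the hypothesis on $x^*$ in the rigidity lemma holds with an absolute $\kappa$. Make the following choices in order.

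- Choose $\eta>0$ with $1800\eta+170\sqrt{3\kappa\eta}\le1/32$.
- Take $r$ from the pinning lemma and put $\gamma=r^2/256$.
- Cover $[-V,V]^8$ by $J$ cubes of side $r/32$.
- Put $b_0=\max\{4\log J/\gamma,\ \log8/(\gamma\eta)\}$.
- Require $4\delta V^2\le\min\{\gamma\eta,\ 1/(32b_0)\}$.

Let $\mathcal E$ be the event that the frequency condition holds and $\|e\|_n\le r/32$. By Chebyshev's inequality, $\Pr(\mathcal E^c)\le C/n$.

*Small risk forces prior mass near $f_0$.* Suppose $b\ge b_0$. With prior probability at least $1/J$, the values of $f_w$ on the support of $P_X$ fall in one particular cube. Let $g$ be a net with values in that cube. It depends only on the prior. On $\mathcal E$,
$$R(g)\le\tfrac12(r/16)^2+(\log J)/b\le\tfrac34\gamma .$$
The segment $g_s=g+s(f_0-g)$ lies in $\mathcal F$, and differentiation gives
$$R(f_0)-R(g)=\int_0^1\langle g_s+e-\hat f^{\,g_s},\,f_0-g\rangle_n\,ds. \tag{8}$$
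On $\mathcal E$ we have $\|\cdot\|_n^2\le2\|\cdot\|^2$. So the absolute value of (8), restricted to $\mathcal E$, has mean at most $2V(\sqrt{2\mathcal R_n}+\sigma\sqrt{8/n})$. By Markov's inequality,
$$\Pr\{\mathcal E,\ R(f_0)>\gamma\}\le C(\sqrt{\mathcal R_n}+1/\sqrt n). \tag{9}$$

*A coupled posterior cannot respond to the rare input.* Work on $\mathcal E$, and write $P=P^{f_0}$ and $Q=P^{f_1}$. The responses differ only at $x^*$, so $|\log dQ/dP|\le4\delta V^2b$. We claim that
$$|\hat f^{\,f_1}(x^*)-\hat f^{\,f_0}(x^*)|\le V/16 \tag{10}$$
if $b<b_0$, and also if $R(f_0)\le\gamma$ and $P$ is coupled. When $b<b_0$, the left side is at most $V(e^{1/32}-1)$, which suffices.

Suppose then that $b\ge b_0$, that $R(f_0)\le\gamma$ and that $P$ is coupled. If $\Delta(w)>\eta$, the pinning lemma applied to a point mass gives $\|f_w-f_0\|_n\ge r/4$. Hence $\frac12\|f_0+e-f_w\|_n^2\ge2\gamma$. It follows that
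$$P(\Delta>\eta)\le e^{-\gamma b},\qquad E_Pe^{\gamma b\Delta}\le2e^{\gamma b\eta}.$$
Let $\tilde P$ be the associated exactly coupled law. For $Q'$ equal to either $P$ or $Q$,
$$D(Q'\|\tilde P)+\log E_{\tilde P}e^{\gamma b\Delta}\le2\gamma b\eta+\log8\le3\gamma b\eta .$$
Two applications of the rigidity lemma, with $\lambda=\gamma b$ and with $3\eta$ in place of $\eta$, prove (10).

*Conclusion.* Since $f_1(x^*)-f_0(x^*)\ge V/8$, inequality (10) forces one of the two estimates to err by at least $V/32$ at $x^*$. This has probability at most $2(32/V)^2\mathcal R_n/\delta$. Add $\Pr(\mathcal E^c)$ and, when $b\ge b_0$, the bound (9). Since $\mathcal R_n\le4V^2$, the theorem follows. ∎

The statistical problem here is easy: averaging the responses at each support point has risk $O(1/n)$. The next statement includes the time-averaged estimator of [1].

**Corollary:** *Constant Risk.* For $\delta$ small enough, there are $c>0$ and $N_0$, depending only on $V$ and $\sigma$, such that the following hold for $N\ge N_0$.

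(a) If $P^{f_0}$ is coupled with probability at least $\frac12$ at sample size $N$, then $\mathcal R_N\ge c$.

(b) Fix the prior and gain, and let $\bar f$ be the average of the posterior means at sample sizes $0,\dots,N-1$. If $P^{f_0}$ is almost surely coupled at each size $1\le n<N$, then $\sup_{f\in\mathcal F}E\|\bar f^{\,f}-f\|^2\ge c$.

**Proof of Corollary:** Part (a) is immediate. For (b), suppose the supremum is below $c$. Draw $n$ uniformly from $\{0,\dots,N-1\}$, independently of the data. The term $n=0$ contributes $O(1/N)$ throughout.

It suffices to show that (10) fails with probability at most $1/64$. For then $E\bar f^{\,f_1}(x^*)-E\bar f^{\,f_0}(x^*)\le3V/32$. One target therefore has risk at least $\delta(V/64)^2$, a contradiction for small $c$.

Choose $g$ as before, using $J_\tau$ cubes of a smaller side $\tau$. Then
$$R(g)\le\|e\|_n^2+\tau^2+\min\{4V^2,(\log J_\tau)/(\beta n)\}.$$
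In (8), dropping $e$ and passing to the population inner product changes the expectation by $O(N^{-1/2})$. What remains is linear in the posterior mean, so
$$ER(f_0)-ER(g)\le2V\sqrt c+O(N^{-1/2}).$$
Take $\tau$ small and then $b_1$ large, both depending only on $V$. For $\beta N\ge b_1$, small $c$ and large $N$, we get $ER(f_0)\le\gamma/100$. Since $R\ge0$, inequality (10) then fails with probability at most $1/100+\Pr(\mathcal E^c)\le1/64$.

For $\beta N<b_1$, the additional requirement $4\delta V^2b_1\le1/32$ gives (10) on $\mathcal E$ directly. ∎

**Discretization:** With the lattice prior of [1], the law of $w$ given $\xi$ is only a discretization of a log-concave law. For such priors, and for any prior with i.i.d. neurons, the requirement on $\xi$ alone fails. The multimodality comes from the familiar symmetry under relabeling of neurons. The point to prove is that the added noise is too small to hide it.

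**Theorem:** *Independent, Identically Distributed Neurons.* Keep the same $P_X$ and let $n\to\infty$, with any widths, gains and priors under which the $w_k$ are i.i.d. Take $B=R^{nK}$ and $\rho\ge\beta V^2/K$, a condition met by the $\rho$ of [1]. Suppose $\mathcal R_n\to0$. Then under the target $f_{1/2}=(f_0+f_1)/2$, the total variation distance from the law of $\xi$ to the set of log-concave laws is at least $\frac14-o_P(1)$.

**Proof of Theorem:** Number the neurons so that $c_1>0$, and let $f$ be $f_0$ or $f_{1/2}$. The pinning lemma gives $E_{P^f}\Delta\to0$ in probability. The positive neurons are exchangeable and number at least $K/2$, so $z_1$ concentrates near $Z_1\subset\{-1,0,1\}$. The negative neurons contribute $o_P(1)$ at $x^*$. Consequently
$$P^f(z_1>\tfrac12)=\frac{f(x^*)}{V_+\psi(1)}+o_P(1).$$
The limit is $0$ for $f_0$. For $f_{1/2}$ it is $\frac12$ with tanh and $\frac14$ with the squared ReLU.

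Changing $w_1$ alone changes the log likelihood by at most $2V(2V+\|e\|_n)b/K$. By prior independence, this also bounds the absolute log ratio of the posterior and prior laws of $w_1$. The two limits above therefore force $b/K\to\infty$, and hence $\rho n\to\infty$.

On $\mathcal E$, the linear statistic $\sum_it_i\xi_{i,1}$ equals $z_1$ plus normal noise of variance at most $\kappa/(\rho n)$. Under $f_{1/2}$ it concentrates on three shrinking intervals around $-1$, $0$ and $1$. None of them carries more than $\frac34+o_P(1)$ of the mass. Under a log-concave law for $\xi$, the statistic is unimodal, so the two intervals farthest from its mode have mass tending uniformly to zero. ∎

In particular, discarding a fraction of $\xi$ bounded below $1/4$ by a fixed margin cannot restore log-concavity.

**Other Models and Other Couplings:** One might instead train the outer weights, add layers, or use several non-Gaussian auxiliary variables. In fixed dimension a change of model can help, since a linear model may have a log-concave posterior. We now determine the cost in high dimension.

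Let $P_X$ be uniform on $\{\pm1\}^{d-1}\times\{-1\}$. Let $f_\theta$ be any model with $|f_\theta|\le V$ and a parameter of any finite dimension, and let $P_0$ be any prior. Define
$$\Pi^g(d\theta)\propto\exp\{-\tfrac b2\|g-f_\theta\|^2\}P_0(d\theta).$$
This is the posterior, at total gain $\beta n=b$, for the data set that lists each input once with response $g(x)$.

An *$L$-stage coupling at gain $b$* is a Markov chain $\theta=\xi_0\to\xi_1\to\dots\to\xi_L$ of Euclidean variables whose kernels do not depend on $g$. We require that, for every $|g|\le V$ and $\theta\sim\Pi^g$, the law of $\xi_L$ and the laws of $\xi_j$ given $\xi_{j+1}$ are log-concave. The guarantee in [2] has this form with $L=1$, once $\rho$ is set from a bound on the responses. Its conditions involve the data only through that bound and $\beta n$.

The risk bounds of [1] rest on the resolvability
$$resolve_b(f)=\inf_A\Big\{\tfrac12\int_A\|f_\theta-f\|^2P_0(d\theta|A)+\tfrac1b\log\tfrac1{P_0(A)}\Big\}.$$

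**Lemma:** *Log-Concave Tilts.* Let $|h|\le H$. If a law $\mu$ and its normalized tilt by $e^h$ are both log-concave, then
$$|\log E_\mu e^h|\le4(1+2H)\,E_\mu|h|.$$

**Proof of Lemma:** Let $\nu$ be the tilt and put $\Gamma=\log E_\mu e^h$. Jensen's inequality gives $\Gamma\ge-E_\mu|h|$. By (1) with $\omega=\nu$,
$$\Gamma-E_{\nu_s}h\le D(\nu_s\|\nu)\le(1-s)D(\mu\|\nu)=(1-s)(\Gamma-E_\mu h).$$
Also $d\nu_s/d\mu\le e^{2Hs}$. Thus $s\Gamma\le(e^{2Hs}+1)E_\mu|h|$. Take $s=1/(1+2H)$. ∎

**Theorem:** *Total Gain Needed by a Model of Any Size.* Let $0<a\le V/2$, and put $f_T(x)=a\prod_{j\in T}x_j$ for sets $T\subset\{1,\dots,d-1\}$ of size $k$. Suppose there is an $L$-stage coupling at gain $b$, with
$$[4(1+2bV^2)]^{L+1}\le\frac a{13V}\binom{d-1}k^{1/2}.$$
Then $resolve_b(f_T)\ge a^2/4$ for some $T$.

Suppose further that every $f_\theta$ lies in the closed convex hull of $V\Psi$. Then, for the same $T$ and any $n$, the posterior mean from $n$ random observations with $\beta=b/n$ satisfies
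$$E\|\hat f-f_T\|^2\ge\tfrac12a^2-CV(V+\sigma)\sqrt{\log(2d)/n},$$
where $C$ is absolute.

**Proof of Theorem:** For $t\in\{1,2\}$ put $h^0_{T,t}(\theta)=tb\langle f_T,f_\theta\rangle$. Then $|h^0_{T,t}|\le bV^2$, and Bessel's inequality gives $\sum_{T,t}(h^0_{T,t})^2\le5b^2a^2V^2$.

Start the chain from $\Pi^0$, the posterior for $g=0$, and let $\xi_{L+1}$ be constant. Define
$$h^{j+1}_{T,t}(\xi_{j+1})=\log E\big[\exp h^j_{T,t}(\xi_j)\,\big|\,\xi_{j+1}\big].$$
These functions remain bounded by $bV^2$. By the Markov property, starting from $\Pi^{tf_T}$ instead tilts the law of $\xi_j$ given $\xi_{j+1}$ by $\exp h^j_{T,t}$. Both laws are log-concave. The lemma and Jensen's inequality therefore give
$$\sum_{T,t}(h^{j+1}_{T,t})^2\le[4(1+2bV^2)]^2\,E\Big[\sum_{T,t}(h^j_{T,t})^2\,\Big|\,\xi_{j+1}\Big].$$
Iterate $L+1$ times, and write $\Gamma_{T,t}=h^{L+1}_{T,t}=\log E_{\Pi^0}\exp h^0_{T,t}$. Averaging over $T$ and using $4\sqrt{10}<13$, we find a $T$ with
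$$|\Gamma_{T,1}|+|\Gamma_{T,2}|\le ba^2/4 .$$
The Gibbs inequality now gives
$$resolve_b(f_T)\ge-\tfrac1b\log E_{P_0}e^{-b\|f_T-f_\theta\|^2/2}\ge\tfrac12a^2-\Gamma_{T,1}/b\ge\tfrac14a^2.$$

For the risk, let
$$\zeta=\sup_\theta\Big|\tfrac12\|f_T-f_\theta\|_n^2-\tfrac12\|f_T-f_\theta\|^2-\tfrac1n\textstyle\sum_i\varepsilon_if_\theta(x_i)\Big|.$$
Symmetrization and contraction [5] reduce this supremum to linear functions on $S_1^d$, and hence to its $2d$ vertices. This gives the standard bound $E\zeta\le CV(V+\sigma)\sqrt{\log(2d)/n}$.

The sample posterior has relative entropy at most $2b\zeta$ with respect to $\Pi^{f_T}$. By the Gibbs inequality,
$$b\langle f_T,\hat f\rangle\le2b\zeta+\Gamma_{T,2}-\Gamma_{T,1}.$$
Therefore $\|\hat f-f_T\|^2\ge a^2-2\langle f_T,\hat f\rangle\ge a^2/2-4\zeta$. ∎

**Corollary:** *The Order of the Exponent for Tanh.* Let $\psi=\tanh$ and $V=1$. Let $b^*$ be the infimum of the gains at which some model and prior have an $L$-stage coupling and resolvability at most $\epsilon$ throughout the convex hull of $\Psi$. There are absolute $c,C>0$ such that, for all small $\epsilon$ and all $d\ge d_0(\epsilon,L)$,
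$$d^{\,c\log(1/\epsilon)/(L+1)}\le b^*\le d^{\,C\log(1/\epsilon)}.$$

**Proof of Corollary:** Let $k=|T|$ be odd. Average $(\prod_{j\in T}s_j)\tanh(\frac1k\sum_{j\in T}s_jx_j)$ over uniform signs $s_j$. The result is $a_k\prod_{j\in T}x_j$, which thus lies in the convex hull of $\Psi$. Here $a_k$ is $k!/k^k$ times the divided difference of tanh at the nodes $t_j=1-2j/k$, for $0\le j\le k$.

Expand $\tanh z=\sum_p1/(z-p)$, summing symmetrically over the poles $p=\pm i\pi/2,\pm3i\pi/2,\dots$. The divided difference of $1/(z-p)$ is $(-1)^k/\prod_j(t_j-p)$. The nodes occur in pairs $\pm t$, each contributing a factor $-(t^2+|p|^2)$, so all poles contribute with the same sign. Keeping the two nearest poles,
$$|a_k|\ge2e^{-k}(1+\pi^2/4)^{-(k+1)/2}\ge6^{-k}.$$
Apply the theorem with $a=6^{-k}$ and the largest odd $k$ for which $36^{-k}>4\epsilon$. It gives $b^*\ge d^{\,k/(2L+2)-o(1)}$.

For the upper bound, tanh is analytic on the disc of radius $\pi/2$. So there is a polynomial $q$ of degree $k=O(\log1/\epsilon)$ with $|q|\le1$ and $|q-\tanh|\le\sqrt\epsilon/2$ on $[-1,1]$. The convex hull $\mathcal C$ of the functions $\pm q(x\cdot u)$, for $u\in S_1^d$, has dimension at most $d^k$. Parametrize it linearly and use the uniform prior. Every posterior is then log-concave, so constant auxiliary variables give a coupling.

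Given a target, choose $g\in\mathcal C$ within $\sqrt\epsilon/2$ of it, and take $A=g+\frac{\sqrt\epsilon}4(\mathcal C-g)$. The resolvability is at most $\epsilon/2+d^k\log(4/\sqrt\epsilon)/b$, which proves the upper bound. ∎

Without the coupling requirement, the discrete prior of [1] reaches resolvability $\epsilon$ with $b=O(\epsilon^{-3}\log d)$.

**Relation to Other Work:** Gaussian decompositions with a log-concave mixing law were used for spin systems by Bauerschmidt and Bodineau [6]. Montanari and Wu [7] use them for linear regression and determine when their decomposition is feasible for a given spike-and-slab prior. For neural nets, [2] and [8] give sufficient conditions for sampling under overparameterization. We know of no earlier obstruction to log-concave coupling that holds for all priors and widths. The Cauchy–Schwarz step in the rigidity lemma adapts a device from the theory of phase transitions [9].

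The closest predecessors of the last theorem are the lower bounds on convex relaxations of Feldman, Perkins and Vempala [10] and Feldman, Guzmán and Vempala [11]. They bound the dimension of a convex program by way of statistical queries, and our use of parities and Bessel's inequality comes from that literature [12]. The bound here concerns the total gain, allows several stages, and places no limit on the parameter dimension.

These results restrict log-concave coupling as a method and do not show that sampling or estimation is computationally hard. The first two theorems use a specially chosen input law, and the last assumes a coupling for the full-cube data sets. Procedures that form a new posterior from updated residuals, such as greedy Bayes [13], are not covered.

**References**

[1] A.R. Barron, C. McDonald. "Log Concave Coupling for Sampling from Neural Net Posterior Distributions," extended abstract, *NUS-IMS Workshop on Statistical Machine Learning for High Dimensional Data*, 2024.

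[2] C. McDonald, A.R. Barron. "Rapid Bayesian Computation and Estimation for Neural Networks via Log-Concave Coupling," *Mathematical Statistics and Learning*; arXiv:2411.17667.

[3] R.J. McCann. "A Convexity Principle for Interacting Gases," *Advances in Mathematics*, Vol.128, p.153-179, 1997.

[4] S.G. Bobkov, M. Ledoux. "From Brunn-Minkowski to Brascamp-Lieb and to Logarithmic Sobolev Inequalities," *Geometric and Functional Analysis*, Vol.10, p.1028-1052, 2000.

[5] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*, Springer, 1991.

[6] R. Bauerschmidt, T. Bodineau. "A Very Simple Proof of the LSI for High Temperature Spin Systems," *Journal of Functional Analysis*, Vol.276, p.2582-2588, 2019.

[7] A. Montanari, Y. Wu. "Provably Efficient Posterior Sampling for Sparse Linear Regression via Measure Decomposition," arXiv:2406.19550, 2024.

[8] N. Tiwary, M. Jhajharia, A. Banerjee. "Width Improves Posterior Sampling in Bayesian Neural Networks," arXiv:2611.38578, 2026.

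[9] L. Modica. "The Gradient Theory of Phase Transitions and the Minimal Interface Criterion," *Archive for Rational Mechanics and Analysis*, Vol.98, p.123-142, 1987.

[10] V. Feldman, W. Perkins, S. Vempala. "On the Complexity of Random Satisfiability Problems with Planted Solutions," *SIAM Journal on Computing*, Vol.47, 2018.

[11] V. Feldman, C. Guzmán, S. Vempala. "Statistical Query Algorithms for Mean Vector Estimation and Stochastic Convex Optimization," arXiv:1512.09170, 2015.

[12] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis," *Proc. 26th ACM Symposium on Theory of Computing*, p.253-262, 1994.

[13] C. McDonald, A.R. Barron. "Log-Concave Coupling for Sampling Neural Net Posteriors," *Proc. IEEE International Symposium on Information Theory*, 2024; arXiv:2407.18802.
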